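\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title{A short proof of the characterization of an equal surplus division
value for games with a priori unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) give an explicit formula,
$ESD5^U$, for the only extension of the equal surplus division value to games
with a priori unions that has the quotient game and balanced contributions
properties. We give a short, self-contained proof of their theorem, after
correcting a misprint in the formula (a sum that must be a product, which
affects only unions of five or more players). The two properties force each
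union to share its payoff by the Shapley value of an internal game, and the
formula follows by comparing average worths of coalitions of equal size.
\end{abstract}

\section{Introduction}

A value for cooperative games is a rule for sharing what a group of players can
earn together. The Shapley value (Shapley, 1953) rewards marginal contributions.
The equal surplus division value (Driessen and Funaki, 1991) is more
egalitarian: everyone keeps his individual worth, and the rest is shared equally.

When the players are grouped in a priori unions, a value can be extended in many
ways. V\'azquez-Brage et al.\ (1997) single out the extension of the Shapley
value due to Owen (1977) by two properties, the quotient game property and
balanced contributions in the unions. Alonso-Meijide et al.\ (2020) introduce
three extensions of the equal surplus division value, but each of them fails one
of these properties. Gon\c{c}alves-Dosantos and Alonso-Meijide (2024, Theorem
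5.7) find the extension that has both, and call it $ESD5^U$. Their proof, the
only one we know, starts from the formula. It checks the quotient game property,
expands both sides of the balanced contributions equation, matches coefficients
in five cases, and refers to V\'azquez-Brage et al.\ (1997) for uniqueness.

In this note we derive the formula from the properties. Let the members of a
union leave it one by one and stay alone. Along these departures, the two
properties are exactly efficiency and balanced contributions for an ordinary game
on that union. This gives existence and uniqueness together, for any anonymous
underlying value. For the equal surplus division value, one identity between
averages then yields all the coefficients, with no case analysis. It also shows
that a sum in the printed formula must be a product. The theorem is false without
this correction (Remark~\ref{misprint}), and we prove it with the correction, for
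all games and all systems of unions.

The tools are known, and we prove what we use. Lemma~\ref{myerson} is the
characterization of the Shapley value by Myerson (1980), proved with the potential
of Hart and Mas-Colell (1989). Formulas for the Shapley value through averages
over coalitions of equal size appear in Kleinberg and Weiss (1986), Rothblum
(1988) and Dragan (1992). Calvo and Santos (1997) show that a value with a
potential is the Shapley value of a modified game. The device of breaking the rest
of a union into singletons goes back to Hart and Kurz (1983). The closest argument
to our Theorem~\ref{general} is Proposition 11 of Huettner (2026), on networks with
externalities, where component efficiency and balanced contributions lead to the
Shapley value of a game in which outsiders stand alone. Our contribution is to
recognize $ESD5^U$ as a Shapley value of this kind, and the resulting proof.

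Section~\ref{main} contains the main theorem. Section~\ref{others}, which is not
needed for it, recovers the other five axiomatic characterizations of
Gon\c{c}alves-Dosantos and Alonso-Meijide (2024). The proofs are in the Appendix.

\section{Preliminaries}

\subsection{TU-games and values}

A \emph{TU-game} $(N,v)$ consists of a finite set $N$ and a function
$v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. We write $n,s,t$ for the sizes of
$N,S,T$, and $i$ for $\{i\}$. A \emph{value} $f$ selects a vector
$f(N,v)\in\mathbb{R}^N$ in each game. It is \emph{anonymous} if renaming the
players does not change what they receive. Two examples are the equal division
value and the equal surplus division value,
\[
ED_i(N,v)=\frac{v(N)}{n},\qquad ESD_i(N,v)=v(i)+\frac{v^0(N)}{n},
\]
where $v^0(N)=v(N)-\sum_{j\in N}v(j)$.

Let $(K,w)$ be a game, $i\in S\subseteq K$ and $1\le t<s$. The \emph{gap} of $i$
at size $t$ is the average worth of the $t$-subsets of $S$ that contain $i$, minus
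the average worth of those that do not:
\[
\Delta^i_t(S,w)=\frac{1}{\binom{s-1}{t-1}}
\sum_{\substack{T\subset S,\ |T|=t\\ i\in T}}w(T)
-\frac{1}{\binom{s-1}{t}}
\sum_{\substack{T\subset S,\ |T|=t\\ i\notin T}}w(T).
\]
We put
\begin{equation}\label{sh}
Sh_i(S,w)=\frac1s\Big(w(S)+\sum_{t=1}^{s-1}\Delta^i_t(S,w)\Big).
\end{equation}
This is the usual formula for the Shapley value of the subgame on $S$, with its
terms grouped by size. For our purposes (\ref{sh}) can be taken as a definition.

\begin{lemma}[Myerson, 1980]\label{myerson}
For any game $(K,w)$, the numbers $x_i(S)=Sh_i(S,w)$, $i\in S\subseteq K$, are the
only solution of the system
\begin{align}
\sum_{i\in S}x_i(S)&=w(S) &&(\emptyset\ne S\subseteq K),\label{eff}\\
x_i(S)-x_i(S\setminus j)&=x_j(S)-x_j(S\setminus i)
&&(i,j\in S\subseteq K,\ i\ne j).\label{bc}
\end{align}
\end{lemma}

\subsection{Games with a priori unions}

A \emph{game with a priori unions} $(N,v,P)$ is a TU-game together with a
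partition $P=\{P_1,\dots,P_m\}$ of $N$, whose blocks are the unions. A value $g$
for these games selects a vector $g(N,v,P)\in\mathbb{R}^N$ in each of them. The
\emph{quotient game} $(M,v/P)$ has player set $M=\{1,\dots,m\}$ and worths
$(v/P)(R)=v(\bigcup_{r\in R}P_r)$.

Let $f$ be an anonymous value for TU-games. For a union $S\in P$, we write
$f_S(v/P)$ for the payoff under $f$ of the player who represents $S$ in the
quotient game. It does not depend on how the unions are numbered. We call $g$ a
\emph{coalitional $f$ value} if $g(N,v,P^n)=f(N,v)$ for every game, where $P^n$ is
the partition into singletons. The following properties are required for all
$(N,v,P)$ and all $P_k\in P$.

\bigskip\noindent\textbf{Quotient Game Property (QGP).}
\[
\sum_{i\in P_k}g_i(N,v,P)=g_k(M,v/P,P^m).
\]

\noindent\textbf{Balanced Contributions in the Unions (BCU).} For distinct
$i,j\in P_k$,
\[
g_i(N,v,P)-g_i(N,v,P_{-j})=g_j(N,v,P)-g_j(N,v,P_{-i}),
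\]
where $P_{-j}$ is obtained from $P$ by replacing $P_k$ with $P_k\setminus j$ and
$\{j\}$.

\bigskip
A value $g$ is a coalitional $f$ value satisfying QGP if and only if
\begin{equation}\label{Q}
\sum_{i\in S}g_i(N,v,P)=f_S(v/P)\qquad\text{for all $(N,v,P)$ and all $S\in P$.}
\end{equation}
Necessity is immediate. Conversely, (\ref{Q}) with $P=P^n$ says that $g$ is a
coalitional $f$ value, and then (\ref{Q}) is QGP.

\section{Coalitional values with the quotient game and balanced contributions
properties}\label{main}

\subsection{The extension of an anonymous value}

Fix $(N,v,P)$ and a union $K\in P$. For $\emptyset\ne S\subseteq K$, let $P[S]$ be
the partition obtained from $P$ by replacing $K$ with $S$ and the singletons of
$K\setminus S$. In particular $P[K]=P$. The \emph{internal game} $(K,w)$ records
what $S$ would obtain as a union after the others have left:
\[
w(S)=f_S(v/P[S]),\qquad w(\emptyset)=0.
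\]

\begin{theo}\label{general}
For every anonymous value $f$ there is exactly one coalitional $f$ value that
satisfies QGP and BCU. It is
\[
g^f_i(N,v,P)=Sh_i(K,w),
\]
where $K$ is the union containing $i$ and $(K,w)$ is its internal game.
\end{theo}

\subsection{The equal surplus division value 5}

For $i\in P_k$ and $p=|P_k|$, the first extension of Alonso-Meijide et al.\ (2020)
is $ESD1^U_i(N,v,P)=ESD_k(M,v/P)/p$. The value of interest adds to it a transfer
inside the union.

\begin{defin}[Gon\c{c}alves-Dosantos and Alonso-Meijide, 2024, corrected]
\label{def5}
For $i\in P_k$ and $p=|P_k|$,
\[
ESD5^U_i(N,v,P)=ESD1^U_i(N,v,P)
+\sum_{T\ni i}\frac{P^{m,p,t}}{t}\,v(T)
-\sum_{T\not\ni i}\frac{P^{m,p,t}}{p-t}\,v(T),
\]
where $T$ runs over the nonempty proper subsets of $P_k$ and, with $z=p-t$,
\begin{align*}
P^{m,p,1}&=\frac1p\Big(1+\sum_{j=1}^{p-2}\frac1{m+j}\Big),\\
P^{m,p,t}&=\frac{m+z-1}{(p-z+1)(m+z)}\prod_{j=0}^{z-2}\frac{z-j}{p-j}
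\qquad(2\le t\le p-1).
\end{align*}
\end{defin}

The original definition lists separately the weights $1/2$ (for $p=2$) and
$m/((m+1)p)$ (for $t=p-1\ge2$). Here they correspond to the empty sum and the
empty product.

\begin{remark}\label{misprint}
For $2\le t\le p-2$, Definition 5.5 of the arXiv version has $\sum_{j=0}^{z-2}$ in
place of $\prod_{j=0}^{z-2}$. The two readings agree when $p\le4$. The product is
evidently intended, since Case iv) of the original proof cancels the term $j=0$ as
a factor. It is also necessary. Take $N=\{1,\dots,5\}$, $P=\{N\}$, $v(\{1,2\})=1$,
and $v(T)=0$ for all other $T$. For players $1$ and $3$, BCU requires
\[
\Big(\frac12+\frac13\Big)P^{1,5,2}=\frac12\,P^{2,4,2}=\frac1{16},
\]
that is, $P^{1,5,2}=3/40$. The product gives $3/40$, whereas the sum gives $11/40$.
\end{remark}

\begin{remark}
The definition can be expressed through gaps. Since
\[
\frac1{p-z+1}\prod_{j=0}^{z-2}\frac{z-j}{p-j}
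=\frac{z!}{p(p-1)\cdots(p-z+1)}=\binom pt^{-1},
\]
we have $P^{m,p,t}=\lambda_t/\binom pt$, where, with $m_t=m+p-t$,
\[
\lambda_1=1+\sum_{t=2}^{p-1}\frac1{m_t},\qquad
\lambda_t=1-\frac1{m_t}\quad(2\le t\le p-1).
\]
As $t\binom pt=p\binom{p-1}{t-1}$ and $(p-t)\binom pt=p\binom{p-1}{t}$,
Definition~\ref{def5} reads
\begin{equation}\label{esd5}
ESD5^U_i(N,v,P)=\frac1p\Big(ESD_k(M,v/P)
+\sum_{t=1}^{p-1}\lambda_t\,\Delta^i_t(P_k,v)\Big).
\end{equation}
\end{remark}

We can now state the main theorem.

\begin{theo}[Gon\c{c}alves-Dosantos and Alonso-Meijide, 2024, Theorem 5.7]
\label{thmain}
Exactly one coalitional equal surplus division value satisfies QGP and BCU, namely
the value $ESD5^U$ of Definition~\ref{def5}.
\end{theo}

\section{The other egalitarian values}\label{others}

For $i\in P_k$ and $p=|P_k|$, the remaining values studied by
Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) are
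\[
ED^U_i=\frac{v(N)}{mp},\qquad ESD3^U_i=v(i)+\frac{v^0(N)}{mp},
\]
and three values of the form
\begin{equation}\label{b}
\frac{ESD_k(M,v/P)}{p}+b_i-\frac1p\sum_{j\in P_k}b_j.
\end{equation}
These are $ESD1^U$, with $b_i=0$; $ESD2^U$, with $b_i=v(i)$; and $ESD4^U$, with
$b_i=v(i)+\frac1m\big(v((N\setminus P_k)\cup i)-v(i)\big)$. Their
characterizations use four more properties, required for all $(N,v,P)$, all
$P_k\in P$ and all $i,j\in P_k$.

\medskip\noindent\textbf{Q*GP.} QGP holds with $v/P$ replaced by the game
$\bar v/P$ in which $M$ is worth $v(N)$ and each $R\subsetneq M$ is worth
$\sum_{r\in R}\sum_{h\in P_r}v(h)$.

\medskip\noindent\textbf{EIU.} $g_i(N,v,P)=g_j(N,v,P)$.

\medskip\noindent\textbf{DMIVIU.} $g_i(N,v,P)-g_j(N,v,P)=v(i)-v(j)$.

\medskip\noindent\textbf{BCPA.}
$g_i(N,v,P)-g_i(\Gamma_i)=g_j(N,v,P)-g_j(\Gamma_j)$, where $\Gamma_i$ is obtained
from $(N,v,P)$ by deleting the players of $P_k\setminus i$.

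\begin{theo}\label{thothers}
In each row of Table~\ref{tab}, the value shown is the only coalitional $f$ value
with the properties shown.
\end{theo}

\begin{table}[ht]
\centering
\begin{tabular}{l|llc}
Value & $f$ & Properties & Original theorem\\ \hline
$ED^U$ & $ED$ & QGP, BCU & 3.2\\
$ESD1^U$ & $ESD$ & QGP, EIU & 4.2\\
$ESD2^U$ & $ESD$ & QGP, DMIVIU & 4.4\\
$ESD3^U$ & $ESD$ & Q*GP, BCU & 4.6\\
$ESD4^U$ & $ESD$ & QGP, BCPA & 5.4
\end{tabular}
\caption{The other characterizations of Gon\c{c}alves-Dosantos and Alonso-Meijide
(2024)}\label{tab}
\end{table}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{myerson}]
Once the numbers $x_i(T)$ are known for $T\subsetneq S$, equation (\ref{bc}) fixes
the differences of the $x_i(S)$ and (\ref{eff}) fixes their sum. So there is at
most one solution.

Let $A_t(S)$ be the average of $w$ over the $t$-subsets of $S$, and let
$F(S)=\sum_{t=1}^{s}A_t(S)/t$, with $F(\emptyset)=0$. A fraction $t/s$ of the
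$t$-subsets of $S$ contain $i$, and the others are the $t$-subsets of
$S\setminus i$. Hence
\[
A_t(S)-A_t(S\setminus i)=\frac ts\,\Delta^i_t(S,w)\qquad(1\le t<s).
\]
By symmetry, $A_t(S)$ is the average of the $A_t(S\setminus i)$ over $i\in S$. Thus
the gaps at each size add up to zero over $i\in S$, and $Sh$ satisfies
(\ref{eff}). Dividing the display by $t$ and summing over $t$ gives
$Sh_i(S,w)=F(S)-F(S\setminus i)$. So both sides of (\ref{bc}) equal
$F(S)-F(S\setminus i)-F(S\setminus j)+F(S\setminus\{i,j\})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Fix $(N,v,P)$ and $K\in P$, with internal game $w$. Given a value $g$, put
$x_i(S)=g_i(N,v,P[S])$ for $i\in S\subseteq K$. Since
$P[S]_{-j}=P[S\setminus j]$, condition (\ref{Q}) and BCU for the union $S$ of
$P[S]$ are exactly (\ref{eff}) and (\ref{bc}). If $g$ has these properties, the
lemma therefore gives $g_i(N,v,P)=x_i(K)=Sh_i(K,w)$, so $g=g^f$.

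Conversely, take $g=g^f$. Reducing $K$ to $S$ and then $S$ to $T$ produces $P[T]$,
so the internal game of the union $S$ in $(N,v,P[S])$ is the restriction of $w$ to
$S$. Hence $x_i(S)=Sh_i(S,w)$, and (\ref{eff}) and (\ref{bc}) hold by the lemma.
For $S=K$ they are (\ref{Q}) and BCU for the union $K$ of $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmain}]
By Theorem~\ref{general}, it suffices to show that $Sh_i(K,w)$ equals
(\ref{esd5}) when $f=ESD$ and $i\in K=P_k$. For $\emptyset\ne T\subseteq K$ the
partition $P[T]$ has $m_t=m+p-t$ unions, so
\[
w(T)=v(T)+\frac1{m_t}\Big(v(N)-\sum_{l\ne k}v(P_l)-v(T)
-\sum_{j\in K\setminus T}v(j)\Big).
\]
With $a(T)=\sum_{j\in T}v(j)$ and a constant $c$ independent of $T$, this is
\[
w(T)=\Big(1-\frac1{m_t}\Big)v(T)+\frac{a(T)+c}{m_t}.
\]
Let $1\le t<p$, and let $\mu$ be the average of $v(j)$ over $j\in K\setminus i$.
The average of $a$ is $v(i)+(t-1)\mu$ on the $t$-subsets that contain $i$, and
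$t\mu$ on the others. Thus $\Delta^i_t(K,a)=v(i)-\mu=\Delta^i_1(K,v)$. A gap is
linear in the game and ignores terms that depend only on $t$, so
\[
\Delta^i_t(K,w)=\Big(1-\frac1{m_t}\Big)\Delta^i_t(K,v)
+\frac1{m_t}\,\Delta^i_1(K,v).
\]
Summing over $t$ gives
$\sum_{t=1}^{p-1}\Delta^i_t(K,w)=\sum_{t=1}^{p-1}\lambda_t\Delta^i_t(K,v)$.
Since $w(K)=ESD_k(M,v/P)$, formula (\ref{sh}) for $Sh_i(K,w)$ is (\ref{esd5}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thothers}]
We keep the notation of the previous proof. For $f=ED$, the internal game
$w(T)=v(N)/m_t$ has zero gaps, so Theorem~\ref{general} gives $ED^U$.

As with (\ref{Q}), $g$ is a coalitional $ESD$ value satisfying Q*GP if and only if
each union $S$ receives $a(S)+v^0(N)/m$. The proof of Theorem~\ref{general}
applies unchanged with this right-hand side in (\ref{Q}). Now
$w(T)=a(T)+v^0(N)/m_t$, every gap equals $v(i)-\mu$, and (\ref{sh}) gives
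$ESD3^U$.

In the other three rows, (\ref{Q}) holds with $f=ESD$ and fixes the total payoff
of each union. Given (\ref{Q}), the last property of the row says that
$g_i-g_j=b_i-b_j$ inside each union. For BCPA this is because $\{i\}$ is a union of
$\Gamma_i$, so that $g_i(\Gamma_i)=b_i-\frac1m\sum_{l\ne k}v(P_l)$. The only vector
with this total and these differences is (\ref{b}).
\end{proof}

\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020).
On egalitarian values for cooperative games with a priori unions. TOP 28, 672--688.

Calvo E, Santos JC (1997). Potentials in cooperative TU-games. Mathematical Social
Sciences 34, 175--190.

Dragan I (1992). An average per capita formula for the Shapley value. Libertas
Mathematica 12, 139--146.

Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game
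theoretic solutions. OR Spectrum 13, 15--30.

Gon\c{c}alves-Dosantos JC, Alonso-Meijide JM (2024). New results on egalitarian
values for games with a priori unions. arXiv:2401.17338.

Hart S, Kurz M (1983). Endogenous formation of coalitions. Econometrica 51,
1047--1064.

Hart S, Mas-Colell A (1989). Potential, value, and consistency. Econometrica 57,
589--614.

Huettner F (2026). Balanced contributions in networks and games with
externalities. arXiv:2604.13794.

Kleinberg NL, Weiss JH (1986). The orthogonal decomposition of games and an
averaging formula for the Shapley value. Mathematics of Operations Research 11,
117--124.

Myerson RB (1980). Conference structures and fair allocation rules. International
Journal of Game Theory 9, 169--182.

Owen G (1977). Values of games with a priori unions. In: Mathematical Economics
and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76--88.

Rothblum UG (1988). Combinatorial representations of the Shapley value based on
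average relative payoffs. In: The Shapley Value (AE Roth, ed.), Cambridge
University Press, 121--126.

Shapley LS (1953). A value for $n$-person games. In: Contributions to the Theory
of Games II (HW Kuhn, AW Tucker, eds.), Princeton University Press, 307--317.

V\'azquez-Brage M, van den Nouweland A, Garc\'{\i}a-Jurado I (1997). Owen's
coalitional value and aircraft landing fees. Mathematical Social Sciences 34,
273--286.

\endgroup

\end{document}
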